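\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\pmin}{\underline{p}}
\DeclareMathOperator{\supp}{supp}

\title{\bf Learning-Based Distributionally Robust Model Predictive Control of
Markovian Switching Systems on Compact Sets: Stability without Terminal
Ingredients and Sharp Worst-Case Rates}
\author{Claude}
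\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study learning-based model predictive control of nonlinear,
chance-constrained Markovian switching systems with an unknown transition
kernel, on a compact robust control invariant set. The stability theorem of
Schuurmans and Patrinos requires a terminal cost that is valid for every state
of the learner. We replace it by a condition at the true kernel alone: the
optimal infinite-horizon cost for the known kernel, with an arbitrarily small
margin in the chance constraints, is bounded and tends to zero at the origin.
Under this condition, a distributionally robust scheme with no terminal cost,
growing horizons and randomized replanning times is mean-square stable. Given
an upper bound on that optimal cost, in the form of a sublinear modulus, we
obtain convergence rates and cumulative cost bounds. With doubling horizons,
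their orders are optimal in the worst case over systems with that modulus,
among all causal controllers. In particular, mean-square stability can be
guaranteed over such a class exactly when the modulus vanishes at zero, and
finite total cost and almost sure convergence exactly when it satisfies a Dini
condition.
\end{abstract}

\section{Introduction}

A controller for a randomly switching system rarely knows the switching
probabilities in advance. It has to estimate them while keeping the system safe
and steering it to its target. It is natural to ask whether a system that can
be stabilized with known probabilities can still be stabilized when they must be
learned, and at what cost.

Schuurmans and Patrinos \cite{SP20,SP23} proposed a distributionally robust
(DR) model predictive control (MPC) scheme for this setting, building on
risk-averse MPC \cite{SHBP}. They prove mean-square stability on a compact
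invariant set, provided that the confidence parameters are summable and that the
terminal cost satisfies a descent condition for every state of the learner. The
terminal condition is demanding. For the learner given as an example in
\cite{SP20}, the hypotheses imply that the state can be driven to the origin
along \emph{every} mode sequence (Remark~\ref{rem:compare}). This excludes, for
instance, an unstable plant controlled over a lossy channel.

Later schemes also rely on a certificate designed beforehand. The Bayesian
risk-averse MPC of \cite{LLZZ} imposes conditions on a terminal cost, and the
scheme of \cite{YFM} for linear systems with time-varying kernels uses a
fallback solution valid on a prescribed polytope of kernels. Adaptive control of
unconstrained linear jump systems is treated in \cite{Sattar}. For known models,
terminal ingredients can be traded for a bound on the optimal cost and a long
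horizon \cite{GMTT,GPSW}; see \cite{LMA,Schiessl} for stochastic systems.
Mismatch and adaptation in the dynamics are studied in
\cite{Moldenhauer,Koehler}. To our knowledge, none of these works answers the
question above for constrained nonlinear systems with an unknown kernel.

Our contributions, all on a compact robust control invariant set, are the
following.
(i)~We give a DR MPC scheme without terminal cost, with horizons that may grow
arbitrarily slowly. It is mean-square stable at every kernel whose optimal
infinite-horizon cost, with some margin in the chance constraints, is bounded and
tends to zero at the origin. No stabilizability is required at other kernels,
and the chain need not be ergodic.
(ii)~We bound the convergence rate and the cumulative cost in terms of a modulus
of this optimal cost, which the controller does not need to know.
(iii)~For every modulus, we construct a continuous system on which no causal
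controller improves the orders that we obtain with doubling horizons. This
yields exact worst-case thresholds for mean-square stability and for almost sure
convergence.

Several of our tools have precedents. The form of the stabilizability assumption
comes from \cite{GMTT}, and MPC with varying control horizons is analyzed in
\cite{GPSW}. Doubling epochs are standard in reinforcement learning \cite{JOA},
as is bounding the effect of a kernel error through the variance of a value
function \cite{AMK}. Lemma~\ref{lem:transfer} is a Lyapunov version of the
latter idea, adapted to the size of the cost near the origin. Stopping at a
random index to turn a bound on a sum into a bound on one iterate is used in
\cite{GL}. Our lower bound uses Shtarkov's sum \cite{Shtarkov}. Limits of
adaptive stabilization caused by growth at infinity, a different mechanism, go
back to \cite{Guo}.

\subsection{Notation}
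We write $\N=\{0,1,\dots\}$, $W=\{1,\dots,d\}$, and $\Delta$ for the probability
simplex on $W$. The support of $p\in\Delta$ is $\supp p$, and $\|\cdot\|$ is the
Euclidean norm. Row $w$ of a transition kernel $P$ is $P_w$, and $\pmin$ is the
smallest positive entry of $P$. The letters $c$ and $C$ denote positive constants
that may change from line to line. They may depend on the system, the kernel, the
quantities in the assumptions and the tuning of the controller, but not on time
or on the initial state.

\section{Problem statement}
Consider the system
\begin{equation}\label{eq:sys}
x_{t+1}=f(x_t,u_t,w_{t+1}),
\end{equation}
where $(w_t)_{t\in\N}$ is a time-homogeneous Markov chain on $W$ with unknown
kernel $P$. The pair $(x_t,w_t)$ is observed at time $t$. States must remain in
$X\subset\R^{n_x}$, inputs lie in $U\subset\R^{n_u}$, and there are finitely many
chance constraints, with functions $g_i$ and violation rates $\alpha_i\in[0,1]$.
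For a nonempty set $\cC\subseteq\Delta$, define
\begin{equation}\label{eq:U}
\cU(x,w;\cC)=\Big\{u\in U:\ f(x,u,v)\in X\ \ \forall v\in W,\quad
\sum_{v:\,g_i(x,u,w,v)>0}p_v\le\alpha_i\ \ \forall i,\ \forall p\in\cC\Big\}.
\end{equation}
The true constraint is $u_t\in\cU(x_t,w_t;\{P_{w_t}\})$. As in \cite{SP20}, the
closed loop is called \emph{mean-square stable} (MSS) if $\E\|x_t\|^2\to0$ for
all $(x_0,w_0)\in X\times W$.

\begin{assumption}[Regularity and invariance]\label{as:reg}
(i)~$X$ and $U$ are compact, $0\in X$, and $f$, $g_i$ and the stage cost $\ell$
are continuous in $(x,u)\in X\times U$.
(ii)~$\ell(x,u,w)\ge\sigma(x)$, where $\sigma:X\to\R_+$ is continuous and
vanishes exactly at the origin.
(iii)~$\cU(x,w;\Delta)\neq\emptyset$ for all $(x,w)\in X\times W$.
\end{assumption}

The usual choice is $\sigma(x)=c\|x\|^2$. Part (iii) says that $X$ is robust
control invariant. It concerns safety only and implies no convergence.

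Our stabilizability condition refers to the problem with known kernel. For
$\delta>0$, let $\cB_w=\{p\in\Delta:\|p-P_w\|_\infty\le\delta\}$. Put $V_0=0$,
\begin{equation}\label{eq:V}
V_k(x,w)=\min_{u\in\cU(x,w;\cB_w)}\Big\{\ell(x,u,w)+\sum_{v\in W}P_{wv}
V_{k-1}(f(x,u,v),v)\Big\},\qquad V^\star=\sup_{k}V_k .
\end{equation}
The margin $\delta$ enters only the chance constraints. The cost is evaluated
under $P$ itself.

\begin{definition}[Modulus and rate]\label{def:mod}
A \emph{modulus} is a continuous nondecreasing function $\omega:\R_+\to\R_+$,
positive on $(0,\infty)$, such that $\omega(s)/s^a$ is nonincreasing on
$(0,\infty)$ for some $a\in(0,1)$. We allow $\omega(0)>0$. For real $n>0$, the
\emph{rate} $\varrho(n)$ is the positive solution of
$\varrho=\omega(\varrho/n)$. We also put
\[
\Omega(T)=\int_{1/T}^1\frac{\omega(s)}{s}\,ds ,
\]
and call $\omega$ a \emph{Dini} modulus if $\Omega(\infty)<\infty$.
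\end{definition}

The function $\omega(s)/s$ decreases strictly from $\infty$ to $0$. Hence
$\varrho(n)$ exists, is unique and nonincreasing, and tends to $\omega(0)$ as
$n\to\infty$. Moreover, for $\Lambda\ge1$ and $s\ge0$,
\begin{equation}\label{eq:rate}
\varrho(n/\Lambda)\le\Lambda^{a/(1-a)}\varrho(n),\qquad
\omega(s)\le\varrho(n)\Big(1+\frac{ns}{\varrho(n)}\Big)^a .
\end{equation}
Both follow from $\omega(s)\le\varrho(n)\max\{1,ns/\varrho(n)\}^a$. For the
first, take $s=\Lambda\varrho(n/\Lambda)/n$.

\begin{assumption}[Stabilizability at the true kernel]\label{as:stab}
There are $\delta>0$ and a modulus $\omega$ such that
$V^\star(x,w)\le\omega(\sigma(x))$ on $X\times W$.
\end{assumption}

\begin{remark}[Scope of the assumption]\label{rem:scope}
Assumption~\ref{as:stab} holds whenever $V^\star$ is bounded. It holds with
$\omega(0)=0$ whenever, in addition, $V^\star$ is continuous and zero at the
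origin. Indeed, put $\omega_0(r)=\sup\{V^\star(x,w):\sigma(x)\le r\}$ and take
\[
\omega(s)=\sqrt s+\sup_{r>0}\omega_0(r)\min\{1,\sqrt{s/r}\},\qquad s>0,
\]
extended continuously to $s=0$. This is a modulus with $a=1/2$ and
$\omega(0)=\lim_{r\downarrow0}\omega_0(r)$.

The margin is often immaterial. If no $\alpha_i$ equals $\sum_{v\in B}P_{wv}$ for
any $w\in W$ and $B\subseteq W$, then $\cU(x,w;\cB_w)=\cU(x,w;\{P_w\})$ for all
small $\delta$.
\end{remark}

\begin{remark}[Relation to the terminal condition]\label{rem:compare}
The theorem of \cite{SP20} imposes its hypotheses for all learner states and
all confidence vectors. For the $\ell_1$ learner of that paper, the zero
confidence vector is a fixed point and gives the ambiguity set $\Delta$. The
controller is then a min--max MPC law. It satisfies the constraints for all
modes, and its total cost along every mode sequence is at most its value
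function, which is bounded in $x$ and lies below the terminal cost.

So for data satisfying Assumption~\ref{as:reg}(i)--(ii), those hypotheses imply
Assumption~\ref{as:reg}(iii), and Assumption~\ref{as:stab} at \emph{every}
kernel. One can take $\omega(0)=0$ in the usual case where the terminal set
contains a neighborhood of $x=0$ and the terminal cost is continuous and zero at
that point. The theorem of \cite{SP20} also admits value functions that are
discontinuous at the origin. If $V^\star$ is such a function, our results bound
the cumulative cost but do not give convergence.
\end{remark}

\begin{example}[Lossy actuation]
Let $X=[-1,1]$, $U=[-2,2]$, $W=\{1,2\}$ and $\ell=\sigma=x^2$. Let $f(x,u,v)$ be
the projection onto $X$ of $2x+u$ if $v=1$, and of $2x$ if $v=2$. Along the
sequence $2,2,\dots$, no controller reduces $|x|$, so the hypotheses discussed
in Remark~\ref{rem:compare} fail. However, if $\bar q=\max_wP_{w2}<1$, the input
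$u=-2x$ gives
\[
V^\star(x,w)\le\sum_{k\ge0}\bar q^{\,k}\min\{1,4^kx^2\}
\le\frac{|x|^{2a}}{1-4^a\bar q}
\]
for every $a\in(0,1)$ with $4^a\bar q<1$. Thus Assumption~\ref{as:stab} holds with
a Dini modulus.
\end{example}

\section{Data-driven model predictive control}
Divide time into windows $I_j=\{T_j,\dots,T_{j+1}-1\}$ of lengths
$N_j=T_{j+1}-T_j\ge1$, with $T_0=0$. The controller makes a new plan once in each
window, at a time $\tau_j$. We set $\tau_0=0$ and, for $j\ge1$, draw $\tau_j$
uniformly from $I_j$. These draws are independent of each other and of the modes,
and all expectations include them.

\subsection{Ambiguity and risk}
Let $\nu_t(w)$ be the number of transitions out of $w$ observed by time $t$. Let
$\hat p_t(w)$ be the empirical distribution of their destinations, taken uniform
if $\nu_t(w)=0$. Following \cite{SP20}, we use separate ambiguity sets for the
constraints and for the cost. Fix $\beta\in(0,1)$ and radii $r_j\ge0$, and let
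\begin{align*}
\cC_j(w)&=\{p\in\Delta:\|p-\hat p_{\tau_j}(w)\|_\infty\le
\bar r(\nu_{\tau_j}(w))\},\\
\cA_j(w)&=\{p\in\Delta:\|p-\hat p_{\tau_j}(w)\|_\infty\le r_j,\
\supp p\subseteq\supp\hat p_{\tau_j}(w)\},
\end{align*}
where $\bar r(0)=1$ and $\bar r(n)=\sqrt{\log(2d^2n(n+1)/\beta)/(2n)}$ for
$n\ge1$. The second set induces the coherent risk measure
$\rho_{j,w}[Y]=\max_{p\in\cA_j(w)}\sum_vp_vY_v$ on functions of the next mode.

\begin{assumption}[Tuning]\label{as:tune}
$N_j\le N_{j+1}\le2N_j$ for all $j$, $r_j\to0$, and $\sup_jN_jr_j^2<\infty$.
\end{assumption}

No coverage probability is required of $\cA_j$, and $r_j=0$ is allowed. Radii of
order $\sqrt{\log T_j/T_j}$, which correspond to polynomially decaying confidence
parameters, are allowed if $N_j=O(T_j/\log T_j)$.

\subsection{Risk-averse optimal control}

\begin{definition}[DR optimal control problem]\label{def:ocp}
Plan $j$ has horizon $H_j=T_{j+2}-\tau_j$. Starting from
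$(x_0,w_0):=(x_{\tau_j},w_{\tau_j})$ in prediction time, it minimizes
\[
\ell_0+\rho_{j,w_0}\big[\ell_1+\rho_{j,w_1}[\ell_2+\dots+
\rho_{j,w_{H_j-2}}[\ell_{H_j-1}]\cdots]\big],\qquad \ell_k=\ell(x_k,u_k,w_k),
\]
over feedback policies, subject to \eqref{eq:sys} and
$u_k\in\cU(x_k,w_k;\cC_j(w_k))$.
\end{definition}

The controller follows plan $j$ for $\tau_j\le t<\tau_{j+1}$. It does so by
solving the problem from the current state, with the horizon shrinking towards
$T_{j+2}$ and the ambiguity sets held fixed, and applying the first input. Note
that $H_j\le3N_j$.

This differs from the fixed-horizon scheme of \cite{SP20} in three ways. There is
no terminal cost and no terminal set other than $X$, the learner is not
propagated in the predictions, and the horizon varies. The controller uses
neither $\omega$ nor $\delta$.

\section{Theoretical analysis}

\subsection{Dynamic programming}
For a fixed plan $j$, the optimal costs satisfy $\hat V_0=0$ and
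\begin{equation}\label{eq:Vhat}
\hat V_k(x,w)=\min_{u\in\cU(x,w;\cC_j(w))}\Big\{\ell(x,u,w)+
\rho_{j,w}\big[\hat V_{k-1}(f(x,u,\cdot),\cdot)\big]\Big\}.
\end{equation}
At time $t$, the plan applies a minimizer for $k=T_{j+2}-t$, with ties broken by
a fixed rule. Under Assumption~\ref{as:reg}, the sets \eqref{eq:U} are nonempty
and have compact graphs, because the indicator of $\{g_i>0\}$ is lower
semicontinuous. By induction, $V_k$ and $\hat V_k$ are finite and lower
semicontinuous, and the minima in \eqref{eq:V} and \eqref{eq:Vhat} are attained.
The closed loop has finitely many histories up to any given time, so no
measurability question arises.

\subsection{Constraint satisfaction and recursive feasibility}
We will repeatedly use the following standard realization of the chain. For each
$w$, take an i.i.d.\ sequence with law $P_w$, independent of the others, and let
its $n$th term be the destination of the $n$th transition out of $w$.

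\begin{proposition}[Feasibility and safety]\label{prop:safe}
Under Assumption~\ref{as:reg}, every plan is feasible and $x_t\in X$ for all $t$,
for every $x_0\in X$. For every kernel $P$, with probability at least $1-\beta$,
we have $u_t\in\cU(x_t,w_t;\{P_{w_t}\})$ for all $t$ simultaneously.
\end{proposition}

\begin{proof}
The first statement follows from
$\emptyset\neq\cU(x,w;\Delta)\subseteq\cU(x,w;\cC_j(w))$. By Hoeffding's
inequality, the empirical law of the first $n$ terms of the sequence for $w$ is
farther than $\bar r(n)$ from $P_w$ with probability at most
$2de^{-2n\bar r(n)^2}=\beta/(dn(n+1))$. Summing over $w$ and $n$ shows that, with
probability at least $1-\beta$, $P_w\in\cC_j(w)$ for all $j$ and $w$.
\end{proof}

\subsection{Stability}
The analysis rests on two lemmas. The first states that the rows which still
matter are learned at the usual speed, even if the chain is reducible. Let
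$\cR_t$ be the set of modes reachable under $P$ from $w_t$, including $w_t$, and
put
\[
\underline\nu_t=\min_{w\in\cR_t}\nu_t(w),\qquad
e_t=\max_{w\in\cR_t}\|\hat p_t(w)-P_w\|_\infty .
\]

\begin{lem}[Estimation]\label{lem:est}
For every kernel $P$ there are $c_0,C>0$ such that, for all $t\ge1$ and $z\ge0$,
\[
\PP[\underline\nu_t<c_0t]\le Ce^{-c_0t},\qquad \PP[e_t>z]\le Ce^{-c_0tz^2}.
\]
In particular, every moment of $te_t^2$ is bounded uniformly in $t$.
\end{lem}

\begin{proof}
See Appendix~\ref{app:est}.
\end{proof}

The second lemma carries a Lyapunov inequality from one distribution to a nearby
one. A direct comparison loses a term of first order in their distance. After a
concave change of the Lyapunov function, the loss is of second order. For
$a\in(0,1)$, $b=(1-a)/a$ and $\theta>0$, let
\begin{equation}\label{eq:phi}
\varphi_\theta(y)=y+\int_0^y(1+z/\theta)^{-b}\,dz,\qquad y\ge0 .
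\end{equation}
Then $1\le\varphi_\theta'\le2$ and $y\le\varphi_\theta(y)\le2y$.

\begin{lem}[Transfer of a Lyapunov inequality]\label{lem:transfer}
Let $p,q\in\Delta$ have the same support, on which $p_v\ge p_*>0$ and
$|q_v-p_v|\le\varepsilon q_v$. Let $Y\in\R^d_+$, $l,y\ge0$ and $n,\theta>0$
satisfy
\[
l+\sum_vp_vY_v\le y\le7\theta(1+nl/\theta)^a .
\]
Then, with $K=(2/b)(1+7/p_*)^{1/a}$,
\[
\sum_vq_v\varphi_\theta(Y_v)\le\varphi_\theta(y)-l+K\varepsilon^2(\theta+nl).
\]
\end{lem}

\begin{proof}
See Appendix~\ref{app:transfer}.
\end{proof}

\begin{thm}[MPC stability]\label{thm:main}
Suppose that Assumptions~\ref{as:reg}--\ref{as:tune} hold. There is a constant
$C$ such that, for all $(x_0,w_0)\in X\times W$ and all $j\in\N$, the closed loop
satisfies
\begin{equation}\label{eq:main}
\sum_{t\in I_j}\E\,\ell(x_t,u_t,w_t)\le C\varrho(N_j).
\end{equation}
In particular, if $\omega(0)=0$ and $N_j\to\infty$, the closed loop is MSS.
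\end{thm}

\begin{proof}
Lemma~\ref{lem:transfer} is applied twice: to bound the DR cost of a plan by the
known-kernel cost, and to bound its true cost by its DR cost. The random
replanning time then links consecutive plans. The full argument is in
Appendix~\ref{app:main}.
\end{proof}

\begin{cor}[Doubling horizons]\label{cor:rates}
Suppose that Assumptions~\ref{as:reg}--\ref{as:tune} hold with $N_j=2^j$. Then,
for $t\ge1$ and $T\ge2$,
\[
\E\,\ell(x_t,u_t,w_t)\le C\varrho(t),\qquad
\sum_{t<T}\E\,\ell(x_t,u_t,w_t)\le C\,\Omega(T).
\]
If $\omega$ is a Dini modulus, the total expected cost is finite and $x_t\to0$
almost surely.
\end{cor}

\begin{proof}
If $t\in I_j$, then $t<2^{j+1}$, so $\varrho(2^j)\le C\varrho(t)$ by
\eqref{eq:rate}. This gives the first bound. For $j\ge1$,
\[
\varrho(2^j)\le\omega(\varrho(1)2^{-j})\le C\omega(2^{-j})
\le C\int_{2^{-j}}^{2^{1-j}}\frac{\omega(s)}s\,ds .
\]
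The windows that meet $\{0,\dots,T-1\}$ have $2^j\le T$. Summing
\eqref{eq:main} over them gives the second bound, since the term $j=0$ is at most
$C\,\Omega(2)$. In the Dini case, $\sum_t\sigma(x_t)<\infty$ almost surely, and
hence $x_t\to0$.
\end{proof}

Three cases illustrate these bounds.
\begin{itemize}
\item If $V^\star\le C\sigma^a$ with $0<a<1$, then
$\E\,\sigma(x_t)=O(t^{-a/(1-a)})$.
\item If $\omega(s)$ is of order $(\log(1/s))^{-\mu}$ near zero, with $\mu>0$, then
$\E\,\sigma(x_t)=O((\log t)^{-\mu})$. The Dini condition holds exactly when
$\mu>1$.
\item If $V^\star$ is merely bounded, the expected cost up to time $T$ is
$O(\log T)$.
\end{itemize}
When $V^\star$ is bounded linearly in $\sigma$, the horizons need not grow.

\begin{proposition}[Bounded horizons]\label{prop:exp}
Suppose that Assumption~\ref{as:reg} holds and that $V^\star\le\gamma\sigma$ for
some $\delta,\gamma>0$. If $N_j=N>\gamma$ for all $j$ and $r_j\to0$, then
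$\E\,\ell(x_t,u_t,w_t)\le Ce^{-ct}$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:exp}.
\end{proof}

\subsection{Limits of learning}
We now show that the orders in Corollary~\ref{cor:rates} cannot be improved in
general. Here a \emph{causal controller} is any measurable, possibly randomized,
rule that selects $u_t\in U$ from the observations up to time $t$. It may depend
on the system and on the family of kernels, but not on which member of the family
is the true one.

\begin{thm}[Lower bounds]\label{thm:lower}
For every modulus $\omega$ there are a system satisfying
Assumption~\ref{as:reg}, with $n_x=6$, $U=[0,1]$, four modes,
$\ell=\sigma=\|x\|^2$ and no chance constraints, and kernels $P^p$,
$p\in[\frac14,\frac34]$, with positive entries, such that the following holds.
Every $P^p$ satisfies Assumption~\ref{as:stab} with the same constant multiple of
$\omega$. Moreover, there are an initial condition and $c>0$ such that, for every
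causal controller, some $p$ satisfies
\begin{enumerate}
\item[(i)] $\limsup_{t\to\infty}\E_p\|x_t\|^2/\varrho(t)\ge c$;
\item[(ii)] $\limsup_{T\to\infty}\Omega(T)^{-1}\sum_{t<T}\E_p\|x_t\|^2\ge c$;
\item[(iii)] $\PP_p[x_t\not\to0]\ge\frac12$, provided that $\omega$ is not a Dini
modulus.
\end{enumerate}
\end{thm}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The rate of the modulus $C\omega$ is $C\varrho(n/C)$, which has the same order as
$\varrho(n)$ by \eqref{eq:rate}. Corollary~\ref{cor:rates} and
Theorem~\ref{thm:lower} therefore combine as follows.

\begin{cor}[Exact thresholds]
Fix a modulus $\omega$. Consider all systems satisfying
Assumption~\ref{as:reg} and, for each of them, all kernels satisfying
Assumption~\ref{as:stab} with a constant multiple of $\omega$. Every such system
has a causal controller that is MSS at all of these kernels if and only if
$\omega(0)=0$. The same statement with finite total expected cost, or with almost
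sure convergence, in place of MSS holds if and only if $\omega$ is a Dini modulus.
\end{cor}

On the systems of Theorem~\ref{thm:lower}, a controller that knows $p$ has finite
total expected cost, so its state converges both in mean square and almost surely.
The failures of convergence are thus caused solely by the need to learn.

\section{Conclusions}
On a compact robust control invariant set, learning-based DR MPC with growing
horizons needs no terminal certificate. It is enough that the known-kernel optimal
cost, with some margin in the chance constraints, is bounded and tends to zero at
the origin. The modulus of this cost determines the worst-case orders of the
convergence rate and of the cumulative cost. Our constants depend on the kernel,
and we attain the optimal orders with horizons proportional to the elapsed time.
We make no claim about the computational effort that such horizons require.

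\appendix

\section{Proof of Lemma~\ref{lem:est}}\label{app:est}
From any mode there is a path of at most $d^2$ transitions of positive probability
that enters a closed communicating class and makes a transition out of each of its
modes. Split the first $t$ transitions into $\lfloor t/d^2\rfloor$ groups of
length $d^2$ and a remainder. Call a group \emph{successful} if it contains a
transition out of each mode of some closed class. Given the past, each group is
successful with probability at least $\pmin^{d^2}$.

After the first success, the chain stays in that class, which therefore equals
$\cR_t$. So $\underline\nu_t$ is at least the number of successes, which
stochastically dominates a binomial variable with parameters
$\lfloor t/d^2\rfloor$ and $\pmin^{d^2}$. The Chernoff bound gives the first
inequality, for $c_0$ small and $C$ large.

Let $B_n$ be the partial sums of i.i.d.\ Bernoulli variables with mean $p$. By
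Hoeffding's lemma, $\exp(\pm4z(B_n-np)-2z^2n)$ are nonnegative supermartingales
starting at $1$. The maximal inequality gives, for $m>0$,
\[
\PP[\exists n\ge m:\ |B_n/n-p|>z]\le2e^{-2mz^2}.
\]
Applying this with $m=c_0t$ to each entry of $P$ yields
$\PP[e_t>z]\le Ce^{-c_0t}+2d^2e^{-2c_0tz^2}$. Since $e_t\le1$, only $z\le1$
matters, and the second inequality follows. \qed

\section{Proof of Lemma~\ref{lem:transfer}}\label{app:transfer}
Put $m=\sum_vp_vY_v\le y-l$. The number $m$ and all $Y_v$ with $v\in\supp p$ lie
in $[0,y/p_*]$. Since $b+1=1/a$, we have on this interval
\[
\varphi_\theta''\le-\kappa,\qquad
\kappa=\frac b\theta\Big(1+\frac y{p_*\theta}\Big)^{-1/a}.
\]
Furthermore,
$\sum_vq_v(Y_v-m)=\sum_v(q_v-p_v)(Y_v-m)\le\varepsilon\sum_vq_v|Y_v-m|$.
Taylor's theorem at $m$ and $0\le\varphi_\theta'\le2$ now give
\[
\sum_vq_v\varphi_\theta(Y_v)
\le\varphi_\theta(m)+\sum_vq_v\Big(2\varepsilon|Y_v-m|-\frac\kappa2|Y_v-m|^2\Big)
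\le\varphi_\theta(m)+\frac{2\varepsilon^2}\kappa .
\]
Since $\varphi_\theta'\ge1$, we have $\varphi_\theta(m)\le\varphi_\theta(y)-l$.
The upper bound on $y$ gives $1+y/(p_*\theta)\le(1+7/p_*)(1+nl/\theta)^a$, and
therefore $2/\kappa\le K(\theta+nl)$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Let $(\tilde x_t,\tilde u_t)$, $\tau_j\le t<T_{j+2}$, be the trajectory obtained by
following plan $j$ to its end, driven by the actual modes. Put
\[
S_j=\sum_{t=\tau_j}^{T_{j+2}-1}\ell(\tilde x_t,\tilde u_t,w_t),\qquad M_j=\E S_j .
\]
This trajectory is independent of $\tau_{j+1}$, and
$x_{\tau_{j+1}}=\tilde x_{\tau_{j+1}}$. Also, every input applied in $I_j$ belongs
to plan $j-1$ or plan $j$. With $M_{-1}=0$, it follows that
\begin{equation}\label{eq:restart}
\E\,\sigma(x_{\tau_{j+1}})\le\frac{M_j}{N_{j+1}},\qquad
\sum_{t\in I_j}\E\,\ell(x_t,u_t,w_t)\le M_{j-1}+M_j .
\end{equation}
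By \eqref{eq:rate}, $\varrho(N_{j-1})\le2^{a/(1-a)}\varrho(N_j)$. So it suffices to
prove $M_j\le C\varrho(N_j)$.

\medskip\noindent\textbf{Step 1: the event of accurate estimates.}
Let $\bar e=\min\{\pmin/4,\delta/2\}$ and
\[
E_j=\{\underline\nu_{\tau_j}\ge c_0\tau_j,\ e_{\tau_j}\le\bar e\}.
\]
Since $\tau_j\ge T_j$ is independent of the modes, Lemma~\ref{lem:est} gives
$\PP[E_j^c]\le Ce^{-cT_j}$. Choose $j_0\ge1$ such that, for all $j\ge j_0$, we have
$r_j\le\pmin/4$ and $\bar r(n)\le\delta/2$ whenever $n\ge c_0T_j$.

Fix $j\ge j_0$ and condition on the history $\mathcal F_j$ generated by
$\tau_0,\dots,\tau_j$ and $w_0,\dots,w_{\tau_j}$. Suppose that $E_j$ occurs, and
write $\cR=\cR_{\tau_j}$. For $w\in\cR$ we have $\cC_j(w)\subseteq\cB_w$, so every
input feasible in \eqref{eq:V} is feasible in \eqref{eq:Vhat}.

Almost surely, only transitions of positive probability are observed. Hence every
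$q\in\cA_j(w)$, $w\in\cR$, satisfies $\supp q\subseteq\supp P_w$ and
$\|q-P_w\|_\infty\le e_{\tau_j}+r_j\le\pmin/2$. Thus $q$ and $P_w$ have the same
support, which is contained in $\cR$. On it, their entries are at least $\pmin/2$
and
\begin{equation}\label{eq:close}
|q_v-P_{wv}|\le\varepsilon\min\{q_v,P_{wv}\},\qquad
\varepsilon=2(e_{\tau_j}+r_j)/\pmin .
\end{equation}
Let $K$ be the constant of Lemma~\ref{lem:transfer} for $p_*=\pmin/2$, and define
the $\mathcal F_j$-measurable quantities
\[
\Lambda=\max\{1,2KN_j\varepsilon^2\},\qquad n=N_j/\Lambda,\qquad
\theta=\varrho(n),\qquad\theta'=\Lambda\theta .
\]
Since $H_j\le3N_j$, they satisfy
\begin{equation}\label{eq:small}
Kn\varepsilon^2\le\tfrac12,\qquad 2H_jK\varepsilon^2\le3\Lambda .
\end{equation}

\medskip\noindent\textbf{Step 2: the DR cost of the plan.}
We claim that
\begin{equation}\label{eq:ind}
\hat V_k\le2\varphi_\theta(V_k)+2kK\varepsilon^2\theta
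\quad\text{on }X\times\cR,\qquad k\in\N .
\end{equation}
This is clear for $k=0$. Suppose that it holds for $k-1$. Let $u$ attain
$V_k(x,w)$, and put $l=\ell(x,u,w)$ and $Y_v=V_{k-1}(f(x,u,v),v)$. By
Assumption~\ref{as:stab}, $\sigma(x)\le l$ and \eqref{eq:rate},
\[
l+\sum_vP_{wv}Y_v=V_k(x,w)\le\omega(l)\le\theta(1+nl/\theta)^a .
\]
Lemma~\ref{lem:transfer} with $p=P_w$, together with \eqref{eq:small}, shows that
for every $q\in\cA_j(w)$,
\[
\sum_vq_v\varphi_\theta(Y_v)\le\varphi_\theta(V_k(x,w))-l/2+K\varepsilon^2\theta .
\]
Using $u$ in \eqref{eq:Vhat} and applying the induction hypothesis, we obtain
\[
\hat V_k(x,w)\le l+2\big(\varphi_\theta(V_k(x,w))-l/2+K\varepsilon^2\theta\big)
+2(k-1)K\varepsilon^2\theta ,
\]
which is \eqref{eq:ind}. By $\varphi_\theta(y)\le2y$ and \eqref{eq:small}, it
follows that
\begin{equation}\label{eq:Vhatbound}
\hat V_k(x,w)\le4\omega(\sigma(x))+3\theta',\qquad
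(x,w)\in X\times\cR,\quad k\le H_j .
\end{equation}

\medskip\noindent\textbf{Step 3: the true cost of the plan.}
Now let $u$ attain $\hat V_k(x,w)$, where $1\le k\le H_j$ and $w\in\cR$. Put
$l=\ell(x,u,w)$ and $Y_v=\hat V_{k-1}(f(x,u,v),v)$, and let
$p=\hat p_{\tau_j}(w)\in\cA_j(w)$. The expression
$\theta(1+nl/\theta)^a=\theta^{1-a}(\theta+nl)^a$ increases with $\theta$. So
\eqref{eq:Vhatbound} and \eqref{eq:rate} give
\[
l+\sum_vp_vY_v\le\hat V_k(x,w)\le7\theta'(1+nl/\theta')^a .
\]
Lemma~\ref{lem:transfer}, with $q=P_w$ and $\theta'$ in place of $\theta$, yields
\[
\sum_vP_{wv}\varphi_{\theta'}(Y_v)
\le\varphi_{\theta'}(\hat V_k(x,w))-l/2+K\varepsilon^2\theta' .
\]
Given $\mathcal F_j$, the future modes form a Markov chain with kernel $P$ that
stays in $\cR$. Summing the last inequality in expectation over the $H_j$ steps
of the plan, we find that on $E_j$,
\begin{align}
\E[S_j\mid\mathcal F_j]
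&\le2\varphi_{\theta'}\big(\hat V_{H_j}(x_{\tau_j},w_{\tau_j})\big)
+2H_jK\varepsilon^2\theta'\notag\\
&\le16\,\omega(\sigma(x_{\tau_j}))+12\theta'+3\Lambda\theta'\notag\\
&\le16\,\omega(\sigma(x_{\tau_j}))+15\Lambda^{2+a/(1-a)}\varrho(N_j).
\label{eq:plan}
\end{align}
The last line uses the first inequality in \eqref{eq:rate}.

\medskip\noindent\textbf{Step 4: linking the plans.}
Assumption~\ref{as:tune} implies, by induction, that $N_j\le T_j+N_0$. Hence
$\Lambda\le C(1+\tau_je_{\tau_j}^2)$, and by Lemma~\ref{lem:est} each moment of
$\Lambda$ is bounded uniformly in $j$. On $E_j^c$ we use $S_j\le3N_j\max\ell$. The
resulting contribution to $M_j$ is at most
\[
CN_je^{-cT_j}\le CN_j^{-a/(1-a)}\le C\varrho(N_j),
\]
again by \eqref{eq:rate}. Taking expectations in \eqref{eq:plan} therefore gives
\[
M_j\le16\,\E\,\omega(\sigma(x_{\tau_j}))+C\varrho(N_j),\qquad j\ge j_0 .
\]
By \eqref{eq:rate}, Jensen's inequality and \eqref{eq:restart},
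\[
\E\,\omega(\sigma(x_{\tau_j}))\le\varrho(N_j)\big(1+M_{j-1}/\varrho(N_j)\big)^a .
\]
The ratios $z_j=M_j/\varrho(N_j)$ thus satisfy
\[
z_j\le16\big(1+2^{a/(1-a)}z_{j-1}\big)^a+C,\qquad j\ge j_0 .
\]
For $j<j_0$ they are bounded independently of the initial state. As $a<1$, the
whole sequence is bounded, which proves \eqref{eq:main}.

If $\omega(0)=0$ and $N_j\to\infty$, then \eqref{eq:main} gives
$\E\,\sigma(x_t)\to0$. On the compact set $X$, the function $\sigma$ is bounded
away from zero outside each neighborhood of the origin. So $x_t\to0$ in
probability and, since $X$ is bounded, in mean square. \qed

\section{Proof of Proposition~\ref{prop:exp}}\label{app:exp}
Choose $\zeta\in(0,1)$ with $\gamma<\zeta^2N$. Use the notation of
Appendix~\ref{app:main}, decreasing $\bar e$ and increasing $j_0$ so that
$\varepsilon\le\zeta(1-\zeta)/\gamma$ on $E_j$ for $j\ge j_0$. Suppose that
$q_v\le(1+\varepsilon)p_v$ for all $v$, that $Y\ge0$, and that
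$l+\sum_vp_vY_v\le y\le\gamma l/\zeta$. Then
\[
\sum_vq_vY_v\le y-l+\varepsilon y\le y-\zeta l .
\]
By \eqref{eq:close}, this inequality can replace Lemma~\ref{lem:transfer} in
Steps 2 and 3. The induction of Step 2 then gives
$\hat V_k\le V_k/\zeta\le\gamma\sigma/\zeta$ on $X\times\cR$. The summation of
Step 3 gives $\E[S_j\mid\mathcal F_j]\le\gamma\sigma(x_{\tau_j})/\zeta^2$ on $E_j$.
With \eqref{eq:restart} and $T_j=jN$, we obtain
\[
M_j\le\frac{\gamma}{\zeta^2N}M_{j-1}+Ce^{-cj},\qquad j\ge j_0 .
\]
So $M_j$ decays exponentially, and the claim follows from \eqref{eq:restart}. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
The system repeatedly asks the controller to predict the average of a long block
of future bits. Poor predictions raise a score $y\in[0,1]$, and the score sets the
size of a possible excursion at the end of the next block.

\medskip\noindent\textbf{Step 1: the system.}
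The modes are pairs $(\xi,\chi)\in\{0,1\}^2$. Under $P^p$ they are i.i.d., with
independent components of means $p$ and $\frac12$. For an integer $L\ge10^6$, put
\[
n_j=L^{j+1},\qquad t_j=\sum_{i<j}n_i,\qquad\varrho_j=\varrho(n_j),\qquad
s_j=\varrho_j/n_j ,
\]
so that $\omega(s_j)=\varrho_j$ and $s_j\downarrow0$. Block $j$ consists of the
times $t_j\le t<t_{j+1}$.

Let $m_j$ be the least element of $\N$ with $2^{-m_j}\le\varrho_j$. Then
$c\varrho_j\le2^{-m_j}\le\varrho_j$, and $m_j$ is nondecreasing, with limit
$m_\infty\le\infty$. By \eqref{eq:rate}, $m_j\le C\log n_j$ with $C$ independent of
$L$. We may therefore fix $L$ so that $m_j<n_j$ for all $j$. Finally, let
$\eta=2^{-1/(2a)}$ and $\mathbf b_k=(\eta^k,\eta^{2k})\in\R^2$. No two of these
vectors are parallel.

For $t$ in block $j$, put $k=t_{j+1}-1-t$, and let $X_t\subset\R^6$ consist of the
points
\begin{equation}\label{eq:state}
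x=\Big(\sqrt{ys_j}\,\big(1,\tfrac1{t+1},\hat u,\Sigma\big),\ h\,\mathbf b_k\Big),
\qquad y,\hat u,\Sigma\in[0,1],\quad0\le h\le\sqrt y .
\end{equation}
Here $\hat u$ stores the prediction and $\Sigma$ accumulates the block average.
Let $X_\infty=\{(0,h\mathbf b_k):h\in[0,1],\,k\in\N\}$ and
$X=X_\infty\cup\bigcup_tX_t$. These pieces meet only at the origin, and a nonzero
point determines its piece and all of its parameters.

Given the input $u$ and the next mode $(\xi,\chi)$, put
$\bar\Sigma=\min\{1,\Sigma+\xi/n_j\}$. The point \eqref{eq:state} moves to the point
of $X_{t+1}$ with the following parameters.
\begin{itemize}
\item If $k\ge1$, then $y^+=y$ and $\Sigma^+=\bar\Sigma$. We set $\hat u^+=u$ if
$t=t_j$, and $\hat u^+=\hat u$ otherwise. We set $h^+=\chi h$ if $k\le m_j$, and
$h^+=h$ otherwise.
\item If $k=0$, then $\hat u^+=\Sigma^+=0$, $h^+=\sqrt{y^+}$, and
\[
y^+=\min\{1,y\psi_j\},\qquad
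\psi_j=\min\{2,\tfrac14+n_j(\bar\Sigma-\hat u)^2\}.
\]
\end{itemize}
A point $(0,h\mathbf b_k)\in X_\infty$ moves to the origin if $k=0$, to
$(0,\chi h\mathbf b_{k-1})$ if $1\le k\le m_\infty$, and to $(0,h\mathbf b_{k-1})$
otherwise. All of these rules fix the origin, so $f$ is well defined, and it maps
$X$ into itself.

We check compactness and continuity. Each $X_t$ is the continuous image of a
compact parameter set, and the successor is a continuous function of the
parameters and of $u$. Hence $f$ is continuous on $X_t\times U$. Now consider a
sequence of points that lie in $X_\infty$, or in pieces $X_t$ with $t\to\infty$.
Their first four coordinates, and those of their successors, tend to zero. Along a
subsequence, one of two cases occurs.
\begin{itemize}
\item $k\to\infty$. Then the points and their successors tend to the origin.
\item $k$ is constant and $h$ converges. Then the points converge to a point of
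$X_\infty$, and their successors converge to its successor. For $k\ge1$, this holds
because the conditions $k\le m_j$ and $k\le m_\infty$ eventually agree. For $k=0$,
it holds because $\mathbf b_{n_{j+1}-1}\to0$.
\end{itemize}
Thus $X$ is compact, $f$ is continuous, and Assumption~\ref{as:reg} holds.

\medskip\noindent\textbf{Step 2: the cost for known $p$.}
Start from \eqref{eq:state} and apply $u_t\equiv p$. In the rest of the current
block, the first four coordinates cost at most $4ys_jn_j=4y\varrho_j$. The
parameter $h$ survives from index $k$ to index $i\le k$ with probability
$2^{\min\{i,m_j\}-\min\{k,m_j\}}$, and $\|\mathbf b_i\|^2\le2\eta^{2i}$. As
$2\eta^2<1$, the expected cost of the last two coordinates in this block is at most
\begin{equation}\label{eq:burst}
2h^2\,2^{-\min\{k,m_j\}}\sum_{i\ge0}(2\eta^2)^i=Ch^2\,2^{-\min\{k,m_j\}}.
\end{equation}
Here $h^22^{-m_j}\le y\varrho_j$, and $h^22^{-k}\le(h^2\eta^{2k})^a\le\|x\|^{2a}$.

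Let $y_i$ denote the score during block $i$. A block $i>j$ starts with $\Sigma=0$
and $k=n_i-1\ge m_i$, so its conditional expected cost is at most
$Cy_i\varrho_i\le Cy_i\varrho_j$. At its end, $\hat u=p$ and $\bar\Sigma$ is the
average of $n_i$ fresh bits. The conditional mean of $\psi_i$ is therefore at most
$\frac14+p(1-p)\le\frac12$. Since $y_{j+1}\le2y$, we get $\sum_{i>j}\E_py_i\le4y$.
The total expected cost is thus at most $C(y\varrho_j+\|x\|^{2a})$.

By Definition~\ref{def:mod},
$y\varrho_j=y\omega(s_j)\le\omega(ys_j)\le\omega(\|x\|^2)$, and
$\|x\|^{2a}\le C\omega(\|x\|^2)$ on the bounded set $X$. For $x\in X_\infty$, the
bound \eqref{eq:burst} holds with $m_\infty$ in place of $m_j$, and
$2^{-m_\infty}\le\omega(0)$. In all cases,
$V^\star(x,w)\le C\omega(\|x\|^2)$, with $C$ independent of $p$.

\medskip\noindent\textbf{Step 3: predictions without knowledge of $p$.}
Start in $X_0$ with $y=h=1$, $\hat u=\Sigma=0$ and any fixed mode. Fix a causal
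controller. Write $\bar\PP$ and $\bar\E$ for probability and expectation when $p$ is
drawn uniformly from $[\frac14,\frac34]$.

Condition on the controller's randomization and on the bits $\chi$, which are
independent of $p$ and of the bits $\xi$. The prediction $u_{t_j}$ is then a
function of $\xi_1,\dots,\xi_{t_j}$. For each value of these bits, the set of $p$
with $|u_{t_j}-p|\le4/\sqrt{n_j}$ has prior probability at most $16/\sqrt{n_j}$.
Hence
\[
\bar\PP\Big[|u_{t_j}-p|\le\frac4{\sqrt{n_j}}\Big]\le\frac{16}{\sqrt{n_j}}\,Z(t_j),
\qquad Z(t)=\sum_{i=0}^t\binom ti\max_{p\in[0,1]}p^i(1-p)^{t-i}.
\]
For $0<i<t$, Stirling's inequalities bound the $i$th term of $Z(t)$ by
$\sqrt{t/(2\pi i(t-i))}$, and $\sum_{0<i<t}(i(t-i))^{-1/2}\le\pi$. So
$Z(t)\le2+\sqrt{\pi t/2}\le3\sqrt{t+1}$. As $t_j+1\le2L^j$, the probability above is
at most $48\sqrt{2/L}<\frac1{12}$.

By Chebyshev's inequality, the average of block $j$ differs from $p$ by more than
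$2/\sqrt{n_j}$ with probability at most $\frac1{16}$. Outside these two events,
$\psi_j=2$. Thus $\bar\PP[\psi_j=2]\ge\frac56$ and, since $\psi_j\ge\frac14$,
\[
\bar\E\log_2\psi_j\ge\tfrac56-\tfrac26=\tfrac12 .
\]
The update of the score and $\psi_j\le2$ imply
$\log_2y_{j+1}\ge\log_2y_j+\log_2\psi_j-\mathbf 1_{\{y_{j+1}=1\}}$. Summing over $j$
and using $y_0=1\ge y_J$, we obtain
\begin{equation}\label{eq:count}
\sum_{j=1}^J\bar\PP[y_j=1]\ge J/2\qquad\text{for all }J\ge1 .
\end{equation}

\medskip\noindent\textbf{Step 4: choice of $p$.}
By \eqref{eq:rate}, $s_j/s_{j+1}\le L^{1/(1-a)}$, so
$\int_{s_{j+1}}^{s_j}\omega(s)\,ds/s\le C\varrho_j$. Also
$s_{J+1}\le\varrho(1)/t_{J+1}$, because $t_{J+1}\le n_{J+1}$. Consequently,
\begin{equation}\label{eq:dini}
\sum_{j=1}^J2^{-m_j}\ge c\int_{s_{J+1}}^{s_1}\frac{\omega(s)}s\,ds
\ge c\,\Omega(t_{J+1})-C .
\end{equation}
Let $\lambda_j=1$ if $\omega$ is a Dini modulus, and $\lambda_j=2^{-m_j}$ otherwise.
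In both cases $\lambda_j$ is nonincreasing and $\sum_j\lambda_j=\infty$. Put
\[
R_J=\frac{\sum_{j=1}^J\lambda_j\mathbf 1_{\{y_j=1\}}}{\sum_{j=1}^J\lambda_j}\in[0,1].
\]
Summation by parts and \eqref{eq:count} give $\bar\E R_J\ge\frac12$ for every $J$. By
the reverse Fatou lemma, applied to the integral over $p$, there is a $p$ with
\begin{equation}\label{eq:p}
\limsup_{J\to\infty}\E_pR_J\ge\tfrac12 .
\end{equation}
Fix this $p$.

\medskip\noindent\textbf{Step 5: the three bounds.}
Let $D_j$ be the event that $y_j=1$ and that $h$ survives throughout block $j$. On
$D_j$ we have $\|x_{t_{j+1}-1}\|^2\ge\|\mathbf b_0\|^2=2$. The event $D_j$ is
determined by time $t_{j+1}$. Its conditional probability given the history up to
time $t_j$ is $2^{-m_j}\mathbf 1_{\{y_j=1\}}$. In particular,
\begin{equation}\label{eq:peak}
\E_p\|x_{t_{j+1}-1}\|^2\ge2^{-m_j}\,\PP_p[y_j=1].
\end{equation}

(i) By \eqref{eq:p} and $\sum_j\lambda_j=\infty$, we have
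$\limsup_j\PP_p[y_j=1]\ge\frac12$. For $j\ge1$, $t_{j+1}-1\ge n_j$, so
$2^{-m_j}\ge c\varrho_j\ge c\varrho(t_{j+1}-1)$. The claim follows from
\eqref{eq:peak}.

(ii) If $\omega$ is a Dini modulus, the claim holds because $\Omega$ is bounded and
$x_0\ne0$. Otherwise, \eqref{eq:peak} and \eqref{eq:dini} give
\[
\sum_{t<t_{J+1}}\E_p\|x_t\|^2\ge\big(c\,\Omega(t_{J+1})-C\big)\,\E_pR_J ,
\]
and the claim follows from \eqref{eq:p} and $\Omega(t_{J+1})\to\infty$.

(iii) Suppose that $\omega$ is not a Dini modulus. By \eqref{eq:p} and the reverse
Fatou lemma, $\E_p\limsup_JR_J\ge\frac12$. Since $R_J\le1$, the event
$\{\limsup_JR_J>0\}$ has probability at least $\frac12$. On it,
$\sum_j2^{-m_j}\mathbf 1_{\{y_j=1\}}=\infty$. L\'evy's extension of the
Borel--Cantelli lemma \cite[Sec.~12.15]{Williams} states that adapted events occur
infinitely often almost surely on the set where their successive conditional
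probabilities have an infinite sum. Hence, with probability at least $\frac12$,
infinitely many $D_j$ occur, and $x_t$ does not tend to zero. \qed

\end{document}
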